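# Matrix Inequalities: Dimension-Free Convexity for a Matrix Mean Is Ordinary Convexity after a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many nonconvex matrix inequalities have solution sets closed under a matrix mean other than the arithmetic one. For the geometric mean this property is called geodesic convexity. We study it for *dimension-free* sets, which contain tuples of all sizes and respect direct sums, direct summands and unitary conjugation. We prove that an open or closed dimension-free set which is closed under a symmetric Kubo–Ando mean becomes convex after an explicit linear fractional change of variables, centered at any one of its points. No algebraic or smoothness hypothesis is needed. The statement is false at a fixed matrix size.

For the geometric mean we obtain complete descriptions. The closed, dimension-free, geodesically convex sets are exactly the intersections of scaled norm bounds. Membership in the dimension-free hull of finitely many tuples is determined by one semidefinite program. Every continuous, dimension-free, geodesically convex function on an open geodesically convex set is real analytic and is given by a single resolvent. On the whole positive cone, such a function is a constant plus completely positive maps of the variables and of their inverses.

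**Mathematics Subject Classification (2020).** Primary 47A63, 47A64; Secondary 46L07, 46L52, 90C22.

**Keywords.** Matrix inequalities, Matrix convexity, Geodesic convexity, Operator means, Schur complements.

## 1. Introduction

The matrix inequalities of systems engineering are formulas which make sense for matrices of every size. Camino, Helton, Skelton and Ye [CHSY03] exploited this to find, symbolically, the region on which such a formula is convex. Later work showed that convexity at all sizes is very restrictive [HMV06, HM12]. It is therefore natural to ask what is gained by replacing line segments with other curves.

For positive definite unknowns the usual choice is the affine-invariant geodesic, whose midpoint is the matrix geometric mean. This kind of convexity is widely used in optimization, and there is software which recognizes it from a list of sufficient rules [SH15, CDW24]. Here we determine what it amounts to when it holds at all sizes.

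### 1.1. The Idea Behind the Change of Variables

Informally, our first theorem justifies the following procedure.

1. Check that the solution set is closed under a mean $\sigma$ at every size.
2. Read off the number $\alpha$ from $(1+e)\,\sigma\,(1-e)=1-\alpha e^2+\cdots$.
3. Choose one solution $X_0$.
4. If $\alpha>0$, use $(\alpha X+(1-\alpha)X_0)^{-1}$ as the new unknown. The solution set is now convex.

For the geometric mean, the second derivative of a formula $\Gamma$ along a geodesic is its usual Hessian plus $D\Gamma(X)[HX^{-1}H]$. This is quadratic in the direction $H$, so the algorithm of [CHSY03] can assist with Step 1.

The proof starts from the direct sum of two solutions. We rotate it slightly in two opposite directions and take the mean. This produces a Riccati vector field whose flow preserves the solution set. The flow converges to a Schur complement, and in the new unknown that Schur complement is simply a compression.

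### 1.2. The Theory: Geodesic Convexity vs Scaled Norm Bounds

Let $\Delta(X)$ denote a block diagonal matrix made of copies of the unknowns $X_j$ and of their inverses. We show that *the inequalities*

$$-\Delta(X)\preceq M\preceq\Delta(X),\qquad\text{that is,}\qquad \|\Delta(X)^{-1/2}M\Delta(X)^{-1/2}\|\le1,$$

*are the half-spaces of dimension-free geodesic convexity* (Theorem 3.3). On open sets, the continuous dimension-free functions which are geodesically convex are those of the form

$$f(X)=C+B^*(\Delta(X)-M)^{-1}B,\qquad -\Delta(X)\prec M\prec\Delta(X),$$

where infinitely many copies are now allowed (Theorem 3.5).

### 1.3. Earlier Work

For the arithmetic mean, the separation theorem is due to Effros and Winkler [EW97]. The representation of convex functions is due to Kraus [Kra36] in one variable, to Helton, McCullough and Vinnikov [HMV06] for rational functions, and to Pascoe and Tully-Doyle [PT22] in general. Pascoe [Pas26] treats functions which are convex in a set of lifted variables. There convexity in the new variables is a hypothesis, while here it is the conclusion.

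On the geodesic side, [SH15, CDW24] give sufficient conditions, and [FMPV11] proposes horoballs as substitutes for half-spaces at a fixed size. Ando and Hiai [AH11] studied functions of one variable with a general mean applied to the values; see Example 4.3.

Several tools below are borrowed. Cascades, and their relation to the geometric mean, come from network theory [AMT83]. Averaging in the variable $(X+I)^{-1}$ is the resolvent average of [BMW10]. Section 7 adapts the separation argument of [EW97]. Pálfia [Pál14] had the idea of recovering a function from the pencils that support the region on one side of its graph. The direct sum device in Lemma 8.1 is that of [CHSY03, Lemma 10.6].

### 1.4. An Example

**Example 1.1.** Consider positive definite $X_1,X_2$ satisfying

$$X_1^{\epsilon_1}\preceq 2X_2^{\epsilon_2}\qquad\text{for all }\epsilon_1,\epsilon_2\in\{1,-1\}.$$

The geometric mean is monotone and commutes with inversion, so the solution set is closed under it. The set is not convex, since it contains $(2,1)$ and $(1,2)$ but not $(\frac32,\frac32)$. Inverting an unknown does not help, because it maps the set onto itself.

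Now center at $(I,I)$ and put $S_j=I-2(X_j+I)^{-1}$. This substitution preserves order. It turns $X^{-1}$ into $-S$, and $2X$ into $3I-8(3I+S)^{-1}$. The constraints become the linear matrix inequalities

$$\begin{pmatrix}3I-\epsilon_1S_1&\sqrt8\,I\\ \sqrt8\,I&3I+\epsilon_2S_2\end{pmatrix}\succeq0.\qquad\square$$

### 1.5. Notation

Matrices are complex, and $M_n$ is the algebra of $n\times n$ matrices. We write $A\succ0$ if $A$ is positive and invertible. Operations on tuples are performed entry by entry. An operator $M$ on $\mathcal H$ is identified with $M\otimes I_n$ on $\mathcal H\otimes\mathbb C^n$.

Direct sums and unitary conjugations of points act on the second tensor factor. Likewise the blocks $Z_{11},Z_{12},Z_{21},Z_{22}$ of $Z\in M_m\otimes M_{N+n}$ refer to $\mathbb C^{N+n}=\mathbb C^N\oplus\mathbb C^n$.

### 1.6. The Layout of the Paper

Part I contains the definitions (Section 2), the theorems (Section 3) and examples (Section 4). Part II contains the proofs. Section 5 disposes of the easy implications, Section 6 constructs the flow, Section 7 proves the separation theorem, and Section 8 treats functions.

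# Part I. The Results and Their Use

## 2. Key Definitions

### 2.1. Means

A **mean** is a symmetric operator mean in the sense of [KA80]. Thus, for $A,B\succ0$,

$$A\,\sigma B=B\,\sigma A=A^{1/2}\varphi(A^{-1/2}BA^{-1/2})A^{1/2},$$

where $\varphi$ is positive and operator monotone on $(0,\infty)$, and $\varphi(1)=1$. Means are smooth and monotone, and they commute with invertible congruences.

The function $\mu(e)=(1+e)\,\sigma\,(1-e)$ is even and analytic on $(-1,1)$. Define $\alpha$ by $\mu(e)=1-\alpha e^2+O(e^4)$. Every mean lies between the harmonic and the arithmetic mean, so $0\le\alpha\le1$. By Löwner's integral representation, $\alpha=0$ only for the arithmetic mean. The logarithmic, geometric and harmonic means have $\alpha=\frac13,\frac12,1$.

Congruence invariance gives, locally uniformly in $D\succ0$,

$$(D+H)\,\sigma\,(D-H)=D^{1/2}\mu(D^{-1/2}HD^{-1/2})D^{1/2}=D-\alpha HD^{-1}H+O(\|H\|^4).\tag{2.1}$$

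The geometric mean $A\#B$ has $\varphi(t)=\sqrt t$. It is the midpoint of the geodesic $\gamma(t)=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$, which satisfies $\gamma''=\gamma'\gamma^{-1}\gamma'$. We use the standard facts [KA80, Bha07]

$$(A\#B)^{-1}=A^{-1}\#B^{-1},\quad A\#B\preceq\tfrac12(A+B),\quad T^*(A\#B)T\preceq(T^*AT)\#(T^*BT).\tag{2.2}$$

### 2.2. Dimension-Free Sets and Functions

Fix positive integers $m_1,\dots,m_g$ and means $\sigma=(\sigma_1,\dots,\sigma_g)$, with constants $\alpha_j$. A **point of level $n$** is a tuple $X=(X_1,\dots,X_g)$ of Hermitian matrices $X_j\in M_{m_j}\otimes M_n$, with $X_j\succ0$ unless $\sigma_j$ is arithmetic. These points form $\mathcal P(n)$.

A **dimension-free set** $\mathcal K$ is a sequence of subsets $\mathcal K(n)\subseteq\mathcal P(n)$, invariant under unitary conjugation, such that

$$X\oplus Y\in\mathcal K\iff X\in\mathcal K\text{ and }Y\in\mathcal K.$$

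It is **closed** (resp. **open**) if each $\mathcal K(n)$ is closed (resp. open) in $\mathcal P(n)$. It is **$\sigma$-convex** if $X\sigma Y\in\mathcal K(n)$ for all $X,Y\in\mathcal K(n)$.

A **dimension-free function** $f$ on $\mathcal K$ assigns to $X\in\mathcal K(n)$ a Hermitian matrix $f(X)\in M_k\otimes M_n$, for a fixed $k$, and respects direct sums and unitary conjugation. On a $\sigma$-convex set, $f$ is **$\sigma$-convex** if

$$f(X\sigma Y)\preceq\tfrac12\big(f(X)+f(Y)\big).$$

The integers $m_j$ accommodate known matrices. If $A$ is a tuple of $m\times m$ knowns, the solutions of a noncommutative inequality $\Gamma(A\otimes I_n,X)\succeq0$ form a dimension-free set with $m_j=m$. Its first level is the original problem.

Whenever we say **geodesically convex**, all the means are geometric. For open or closed sets and continuous functions this agrees with the usual notion, as one sees by restricting to a geodesic.

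### 2.3. Charts and Cascades

The **chart centered at** $X_0\in\mathcal P(n)$ is the map $\chi$ on $\mathcal P(n)$ given by

$$\chi(X)_j=\big(\alpha_jX_j+(1-\alpha_j)X_{0,j}\big)^{-1}\ \text{ if }\alpha_j>0,\qquad\chi(X)_j=X_j\ \text{ if }\alpha_j=0.$$

It is a diffeomorphism onto an open set.

The **cascade** of $Z\in\mathcal P(N+n)$ with $Y\in\mathcal P(N)$ is the point of $\mathcal P(n)$ defined in each entry by

$$\Phi(Z,Y)=Z_{22}-\alpha Z_{21}\big(\alpha Z_{11}+(1-\alpha)Y\big)^{-1}Z_{12}.\tag{2.3}$$

We read this as $Z_{22}$ when $\alpha=0$. For the geometric mean it is $Z_{22}-Z_{21}(Z_{11}+Y)^{-1}Z_{12}$.

### 2.4. Scalings

Let all the means be geometric, and let $\mathcal H_j^\pm$ be Hilbert spaces. The associated **scaling** is

$$\Delta(X)=\bigoplus_j\,(I_{\mathcal H_j^+}\otimes X_j)\ \oplus\ \bigoplus_j\,(I_{\mathcal H_j^-}\otimes X_j^{-1}).$$

It acts on $\mathcal H\otimes\mathbb C^n$, where $\mathcal H=\mathcal H^+\oplus\mathcal H^-$ and $\mathcal H^\pm=\bigoplus_j\mathcal H_j^\pm\otimes\mathbb C^{m_j}$. The scaling is **finite** if $\dim\mathcal H<\infty$.

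Equivalently, a scaling is given by a unital $*$-representation $\pi=\pi_+\oplus\pi_-$ of $\mathcal A=\bigoplus_jM_{m_j}$, together with the self-adjoint unitary $J=I\oplus(-I)$ commuting with it. Then $\Delta(X)=\pi_+(X)\oplus\pi_-(X)^{-1}$.

For a bounded self-adjoint operator $M$ on $\mathcal H$, put

$$\mathcal B(\Delta,M)=\{X:-\Delta(X)\preceq M\preceq\Delta(X)\}.$$

Define $\mathcal B^\circ(\Delta,M)$ in the same way with $\prec$.

Let $\Delta_n$ be the scaling with $\dim\mathcal H_j^\pm=m_jn$. For tuples $P,Q$ with $0\preceq P_j,Q_j\in M_{m_j}\otimes M_n$, let $w_{P,Q}\in\mathcal H\otimes\mathbb C^n$ have components $\sum_ie_i\otimes P_j^{1/2}e_i$ and $\sum_ie_i\otimes Q_j^{1/2}e_i$. Then, for $X\in\mathcal P(n)$,

$$\psi_{P,Q}(X):=\sum_j\operatorname{tr}\big(P_jX_j+Q_jX_j^{-1}\big)=\langle\Delta_n(X)w_{P,Q},w_{P,Q}\rangle.\tag{2.4}$$

## 3. Theorems on Convexity

### 3.1. Main Result on Means

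**Theorem 3.1 (Convexity after a Change of Variables).**

**Assumptions:** *$\mathcal K$ is a dimension-free $\sigma$-convex set which is closed or open.*

**Conclusion:** *For every $n$ and every $X_0\in\mathcal K(n)$, the chart $\chi$ centered at $X_0$ maps $\mathcal K(n)$ onto a convex set.*

**Corollary 3.2.** *Let $f$ be a continuous, dimension-free, $\sigma$-convex function on an open, dimension-free, $\sigma$-convex set $\mathcal D$. Then $f\circ\chi^{-1}$ is convex in the order $\preceq$, for the chart $\chi$ centered at any point of $\mathcal D$.*

### 3.2. Main Result on Geodesically Convex Sets

**Theorem 3.3 (Separation).**

**Assumptions:** *All the means are geometric, and $\mathcal K$ is a nonempty closed dimension-free set.*

**Conclusion:** *The following statements are equivalent:*

a. *$\mathcal K$ is geodesically convex;*

b. *$\{(X+X_0)^{-1}:X\in\mathcal K(n)\}$ is convex for every $n$ and every $X_0\in\mathcal K(n)$;*

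c. *$\mathcal K$ is closed under cascades;*

d. *$\mathcal K$ is an intersection of sets $\mathcal B(\Delta,M)$ with finite scalings.*

*In (d), a point of level $n$ outside $\mathcal K$ can be excluded using the scaling $\Delta_n$.*

For a nonempty set $\mathcal S$ of points, let $\operatorname{hull}\mathcal S$ be the smallest closed, dimension-free, geodesically convex set containing $\mathcal S$. It can be larger than the hull formed at one fixed size.

**Corollary 3.4 (The Hull).**

i. *For $P,Q$ as in (2.4) and $w=w_{P,Q}$,*

$$\inf_{X\in(\operatorname{hull}\mathcal S)(n)}\psi_{P,Q}(X)=\max\big\{\langle Mw,w\rangle:\ -\Delta_n(Y)\preceq M\preceq\Delta_n(Y)\text{ for all }Y\in\mathcal S\big\}.$$

*For finite $\mathcal S$ the right side is a semidefinite program. A point $X$ of level $n$ lies in the hull if and only if the value for $P=X^{-1}$, $Q=X$ equals $2n\sum_jm_j$.*

ii. *Let $\tilde{\mathcal S}$ consist of the unitary conjugates of direct sums of points of $\mathcal S$. If $\tilde{\mathcal S}$ has a point of level $n$, then $(\operatorname{hull}\mathcal S)(n)$ is the closure of the set of level $n$ cascades $\Phi(Z,Y)$ with $Z,Y\in\tilde{\mathcal S}$.*

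Thus a single cascade and a limit replace the repeated taking of means.

### 3.3. Main Result on Geodesically Convex Functions

**Theorem 3.5 (Realization).**

**Assumptions:** *$\mathcal D$ is a nonempty, open, dimension-free, geodesically convex set, and $f$ is a continuous dimension-free function on $\mathcal D$.*

**Conclusion:** *The following statements are equivalent:*

a. *$f$ is geodesically convex;*

b. *on $\mathcal D(n)$, $f$ is a convex function of $(X+X_0)^{-1}$, for every $n$ and every $X_0\in\mathcal D(n)$;*

c. *there are a scaling $\Delta$, a bounded self-adjoint $M$ on $\mathcal H$, an operator $B:\mathbb C^k\to\mathcal H$ and a Hermitian $C\in M_k$ such that $\mathcal D\subseteq\mathcal B^\circ(\Delta,M)$ and*

$$f(X)=C+B^*(\Delta(X)-M)^{-1}B.\tag{3.1}$$

*In this case $f$ is real analytic, and (3.1) extends it to a geodesically convex function on $\mathcal B^\circ(\Delta,M)$.*

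**Corollary 3.6.** *A continuous dimension-free function on all positive definite tuples is geodesically convex if and only if*

$$f(X)=C+(\Psi_1\otimes\mathrm{id})(X)+(\Psi_2\otimes\mathrm{id})(X^{-1})$$

*for a Hermitian $C\in M_k$ and completely positive maps $\Psi_1,\Psi_2:\mathcal A\to M_k$.*

Positive maps of $X$ and of $X^{-1}$ are the matrix valued building blocks in [SH15, CDW24]. The corollary says that, among dimension-free functions on the whole cone, there are no others to be found.

## 4. Examples

**Example 4.1 (One size is not enough).** The set $\{(t,t^2):t>0\}$ of scalar pairs is geodesically convex. Its image in the chart centered at $(1,1)$ is a curve which is not a segment. So the conclusion of Theorem 3.1 fails at a fixed size. □

**Example 4.2 (No converse for a general mean).** The average of the arithmetic and harmonic means has $\alpha=\frac12$, so it has the same charts as the geometric mean. The set $\{X_2=X_1^{-1}\}$ is geodesically convex, and hence convex in each chart centered in it. It is not closed under this average, as the points $(2,\frac12)$ and $(\frac12,2)$ show. □

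**Example 4.3.** Let $f:(0,\infty)\to(0,\infty)$ be continuous. Suppose that $f(\frac12(A+B))\preceq f(A)\,\sigma f(B)$ at all sizes, where $\sigma$ is not arithmetic. Apply Theorem 3.1 to $\{(X,W):X\succ0,\ W\succ f(X)\}$, with the arithmetic mean on $X$ and with $\sigma$ on $W$.

It follows that $1/(\alpha f+(1-\alpha)w_0)$ is operator concave for $w_0>f(1)$. A positive operator concave function on $(0,\infty)$ is operator monotone, so $f$ is operator monotone decreasing. This recovers a theorem of [AH11]. □

**Example 4.4.** The function $(X_1-X_2^{-1})^{-1}$ of [CHSY03, Example 1.2] has the form (3.1), with

$$\Delta(X)=X_1\oplus X_2,\qquad M=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=0.$$

So it is geodesically convex on $\{X_1\succ X_2^{-1}\}$, the region found there for ordinary convexity. □

# Part II. Proofs

## 5. Sufficient Conditions for Geodesic Convexity

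**Proposition 5.1.** *The sets $\mathcal B(\Delta,M)$ and $\mathcal B^\circ(\Delta,M)$ are dimension-free and geodesically convex. The right side of (3.1) is real analytic and geodesically convex on $\mathcal B^\circ(\Delta,M)$.*

*Proof.* Only the convexity statements need proof. The inequalities $\pm M\preceq\Delta(X)$ are equivalent to $M\Delta(X)^{-1}M\preceq\Delta(X)$. Also $\Delta(X\#Y)=\Delta(X)\#\Delta(Y)$. For $X,Y\in\mathcal B(\Delta,M)$, (2.2) therefore gives

$$M\Delta(X\#Y)^{-1}M\preceq\big(M\Delta(X)^{-1}M\big)\#\big(M\Delta(Y)^{-1}M\big)\preceq\Delta(X\#Y).$$

The set $\mathcal B^\circ(\Delta,M)$ is the increasing union of the sets $\mathcal B(\Delta,(1+\eta)M)$ as $\eta\downarrow0$, so it too is geodesically convex.

Along a geodesic, $\Delta''=\Delta'\Delta^{-1}\Delta'$. Hence $G=(\Delta-M)^{-1}$ satisfies

$$G''=(\Delta'G)^*\,(2G-\Delta^{-1})\,(\Delta'G).$$

In the language of [CHSY03], $\Delta'G$ is a border vector and $2G-\Delta^{-1}$ is the coefficient matrix. The latter is positive because $0\prec\Delta-M\prec2\Delta$. □

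**Lemma 5.2.** *Let $X',X''$ be positive definite tuples of the same level. Put $X^{(0)}=X'$, and define $X^{(i+1)}$ by*

$$(X^{(i+1)}+X^{(i)})^{-1}=\tfrac12(X'+X^{(i)})^{-1}+\tfrac12(X''+X^{(i)})^{-1}.$$

*Then $X^{(i)}\to X'\#X''$.*

*Proof.* A congruence makes $X'_j$ and $X''_j$ diagonal, so it suffices to treat scalars $a,b>0$. The recursion is $x_{i+1}=(2ab+(a+b)x_i)/(a+b+2x_i)$. With $c=\sqrt{ab}$ it gives

$$\frac{x_{i+1}-c}{x_{i+1}+c}=\frac{a+b-2c}{a+b+2c}\cdot\frac{x_i-c}{x_i+c}.$$

Hence $x_i\to c$. □

## 6. Means Produce Cascades

### 6.1. Preliminaries

**Lemma 6.1.** *Let $\mathcal K$ be nonempty, dimension-free and $\sigma$-convex.*

i. *If $T\in\mathcal K$ and $U=I\oplus(-I)$, then $T\,\sigma\,(UTU)$ is block diagonal and its two blocks lie in $\mathcal K$. In particular every level of $\mathcal K$ is nonempty.*

ii. *The levelwise closure $\overline{\mathcal K}$ is dimension-free and $\sigma$-convex.*

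iii. *If $\mathcal K$ is open, it is the interior of $\overline{\mathcal K}$.*

*Proof.* (i) By symmetry of the means, $T\sigma(UTU)$ commutes with $U$. Choosing a block of level one shows $\mathcal K(1)\ne\emptyset$, and direct sums give the other levels.

(ii) Everything follows from continuity except the passage to summands. If $T_i\in\mathcal K$ and $T_i\to X\oplus Y$, then the blocks of $T_i\sigma(UT_iU)$ lie in $\mathcal K$ and tend to $X$ and $Y$.

(iii) Let $X$ be interior to $\overline{\mathcal K}$. Both partial derivatives of $(A,B)\mapsto A\sigma B$ at $(X,X)$ equal $\frac12\mathrm{id}$. So there is a local diffeomorphism $\iota$ fixing $X$ with $A\,\sigma\,\iota(A)=X$. Near $X$, both $\mathcal K$ and $\iota^{-1}(\mathcal K)$ are open and dense. Taking $A$ in both gives $X\in\mathcal K$. □

We also need Nagumo's theorem [Bre70]. *Let $V$ be a smooth vector field on an open set $\mathcal O\subseteq\mathbb R^d$, and let $\mathcal C$ be closed in $\mathcal O$. Suppose $\operatorname{dist}(z+tV(z),\mathcal C)=o(t)$ as $t\downarrow0$, for each $z\in\mathcal C$. Then a solution of $z'=V(z)$ starting in $\mathcal C$ stays in $\mathcal C$ for as long as it exists in $\mathcal O$.*

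### 6.2. The Flow

**Proposition 6.2.** *A closed, dimension-free, $\sigma$-convex set $\mathcal K$ is closed under cascades.*

*Proof.* Fix $Y\in\mathcal K(N)$. Let $E:\mathbb C^{N+n}\to\mathbb C^N$ be the first coordinate projection, and put $P=E^*E$. The formulas below apply to each entry of the tuples, with its own $\alpha$.

*Step 1: a tangent vector field.* Let $Z\in\mathcal K(N+n)$. On $\mathbb C^{N+n}\oplus\mathbb C^N$ consider the unitary

$$U_\theta=\begin{pmatrix}I-P+\cos\theta\,P&-\sin\theta\,E^*\\ \sin\theta\,E&\cos\theta\,I\end{pmatrix}.$$

The point $T=U_\theta^*(Z\oplus Y)U_\theta$ lies in $\mathcal K$. Its blocks for this decomposition are

$$T_{11}=Z+\theta^2\big(E^*YE-\tfrac12(PZ+ZP)\big)+O(\theta^4),$$

$$T_{21}=\theta\,(YE-EZ)+O(\theta^3),\qquad T_{22}=Y+O(\theta^2).$$

Apply Lemma 6.1(i) and (2.1), with $D$ and $H$ the diagonal and off-diagonal parts of $T$. We find that $\mathcal K(N+n)$ contains a point

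$$T_{11}-\alpha T_{12}T_{22}^{-1}T_{21}+O(\theta^4)=Z+\theta^2V(Z)+O(\theta^4),$$

where

$$V(Z)=(1-\alpha)E^*YE+(\alpha-\tfrac12)(PZ+ZP)-\alpha ZE^*Y^{-1}EZ.\tag{6.1}$$

The terms containing inverses are absent when $\alpha=0$. By Nagumo's theorem, the flow of $V$ preserves $\mathcal K(N+n)$ for as long as it exists in $\mathcal P(N+n)$.

*Step 2: the flow exists for all $t\ge0$.* For $\alpha=0$ the equation is affine. For $\alpha>0$, (6.1) gives

$$(\operatorname{tr}Z)'\le\operatorname{tr}Y+\operatorname{tr}Z,\qquad(\operatorname{tr}Z^{-1})'\le\operatorname{tr}Y^{-1}+\operatorname{tr}Z^{-1}.$$

So on bounded time intervals $Z(t)$ stays in a compact set of positive definite matrices.

*Step 3: the limit.* For $\alpha=0$ the equations are $Z_{11}'=Y-Z_{11}$, $Z_{12}'=-\frac12Z_{12}$ and $Z_{22}'=0$. Hence $Z(t)\to Y\oplus Z_{22}(0)$.

For $\alpha>0$, both (2.3) and (6.1) are compatible with congruence by $Y^{-1/2}\oplus I$. In solving the equation we may therefore take $Y=I$. With $R=\alpha Z_{11}+(1-\alpha)I\succ0$, it reads

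$$R'=R(I-R),\qquad Z_{12}'=(\tfrac12I-R)Z_{12},\qquad Z_{22}'=-\alpha Z_{21}Z_{12}.$$

Thus $R(t)^{-1}=I+e^{-t}(R(0)^{-1}-I)$. It follows that $R\to I$, $Z_{11}\to I$ and $Z_{12}\to0$. Moreover

$$(Z_{21}R^{-1}Z_{12})'=Z_{21}\big[(I-2R)R^{-1}-(I-R)R^{-1}\big]Z_{12}=-Z_{21}Z_{12}.$$

So $\Phi(Z,Y)=Z_{22}-\alpha Z_{21}R^{-1}Z_{12}$ is constant along the flow.

In every entry, then, $Z(t)\to Y\oplus\Phi(Z(0),Y)$, which is a point of $\mathcal P(N+n)$. Since $\mathcal K$ is closed and contains summands, $\Phi(Z(0),Y)\in\mathcal K$. □

**Lemma 6.3.** *If a dimension-free set $\mathcal K$ is closed under cascades, then $\chi(\mathcal K(n))$ is convex for the chart $\chi$ centered at any $X_0\in\mathcal K(n)$.*

*Proof.* Let $\hat\chi$ be the chart centered at $X_0\oplus X_0$, and let $Z\in\mathcal P(2n)$. For $\alpha>0$, the matrix $\alpha\Phi(Z,X_0)+(1-\alpha)X_0$ is the Schur complement of the first block in $\alpha Z+(1-\alpha)(X_0\oplus X_0)$. Hence

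$$\chi(\Phi(Z,X_0))=\hat\chi(Z)_{22}.$$

This also holds, trivially, for $\alpha=0$.

Let $X',X''\in\mathcal K(n)$. Let $Z$ be the conjugate of $X'\oplus X''$ by the rotation of $\mathbb C^n\oplus\mathbb C^n$ through an angle $\theta$. This rotation commutes with $X_0\oplus X_0$, so

$$\hat\chi(Z)_{22}=\sin^2\theta\,\chi(X')+\cos^2\theta\,\chi(X'').\qquad\square$$

### 6.3. Proof of Theorem 3.1 and Corollary 3.2

For closed $\mathcal K$, combine Proposition 6.2 and Lemma 6.3. For open $\mathcal K$, Lemma 6.1 shows that $\chi(\mathcal K(n))$ is the interior of the convex set $\chi(\overline{\mathcal K}(n))$.

For the corollary, consider the strict epigraph

$$\mathcal E_f=\{(X,W):X\in\mathcal D,\ W\succ f(X)\},$$

with the arithmetic mean on $W$. It is open, dimension-free and closed under the means. By the theorem it is convex in the variables $(\chi(X),W)$, which gives the assertion. □

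## 7. Separation by Scaled Norm Bounds

From now on the means on $X$ are geometric. The cascade then has two special properties. First, completing the square gives

$$\langle\Phi(Z,Y)x,x\rangle=\min_q\ \langle Z(q\oplus x),q\oplus x\rangle+\langle Yq,q\rangle.\tag{7.1}$$

Second, $\Phi(Z,Y)x=y$ if and only if $Z(q\oplus x)=(-Yq)\oplus y$ for some $q$. With $q'=-Yq$, this equation reads $Z^{-1}(q'\oplus y)=(-Y^{-1}q')\oplus x$. Hence $\Phi(Z^{-1},Y^{-1})=\Phi(Z,Y)^{-1}$, and so

$$\Phi(\Delta(Z),\Delta(Y))=\Delta(\Phi(Z,Y)).\tag{7.2}$$

### 7.1. A Duality Lemma

Fix a finite scaling $\Delta$ on $\mathcal H$ and an integer $k\ge0$, and put $\mathcal F=\mathcal H\oplus\mathbb C^k$. For $p=\sum_ip_i\otimes e_i\in\mathcal F\otimes\mathbb C^N$, let $\rho(p)=\sum_ip_ip_i^*$. Then

$$\langle\Lambda p,p\rangle=\operatorname{tr}\Lambda\rho(p),\qquad\rho(p\oplus p')=\rho(p)+\rho(p')$$

for every operator $\Lambda$ on $\mathcal F$. Two vectors of $\mathcal F\otimes\mathbb C^N$ with the same $\rho$ differ by a unitary on $\mathbb C^N$.

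We consider pairs $(X,W)$ of level $N$, with $X\in\mathcal P(N)$ and $W\in M_k\otimes M_N$ Hermitian. Write $\Omega(X,W)$ for the operator $\operatorname{diag}(\Delta(X),W)$ on $\mathcal F\otimes\mathbb C^N$. When $k=0$, everything involving $W$ or the vector $u$ below is omitted.

**Lemma 7.1.** *Let $\mathcal E$ be a family of pairs which is closed under direct sums and unitary conjugation and has a member of level $n$. Let $v=(w,u)\in\mathcal F\otimes\mathbb C^n$, with $\rho(u)\succ0$ on $\mathbb C^k$. Suppose that $\gamma\in\mathbb R$ satisfies*

$$\langle\Omega(\Phi(Z,Y),W_{22})v,v\rangle\ge\gamma$$

*whenever $(Z,W),(Y,W')\in\mathcal E$ have levels $N+n$ and $N$. Then there is a Hermitian $\Lambda$ on $\mathcal F$, with compression $M$ to $\mathcal H$, such that $\langle\Lambda v,v\rangle\ge\gamma$ and*

$$\Lambda\preceq\Omega(X,W),\qquad-M\preceq\Delta(X)\qquad\text{for all }(X,W)\in\mathcal E.$$

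*Proof.* For a Hermitian operator $\tau$ on $\mathcal F$, define

$$h(\tau)=\inf\big\{\langle\Omega(Z,W)p,p\rangle+\langle\Delta(Y)q,q\rangle:\ \rho(p)-\rho(q)=\tau\big\}.$$

Here $(Z,W),(Y,W')\in\mathcal E$ have arbitrary levels $N_1,N_2$, while $p\in\mathcal F\otimes\mathbb C^{N_1}$ and $q\in\mathcal H\otimes\mathbb C^{N_2}$. Direct sums and rescaling of vectors show that $h$ is convex and positively homogeneous, with values in $[-\infty,\infty]$.

Suppose the $\mathbb C^k$ block of $\tau$ is positive definite. Then $\tau$ becomes positive after adding a large multiple of the projection onto $\mathcal H$. Since $\mathcal E$ has members of arbitrarily large level, this gives $h(\tau)<\infty$. So $\rho(v)$ is interior to the domain of $h$.

We claim that $h(\rho(v))\ge\gamma$. Let $\rho(p)-\rho(q)=\rho(v)$. To $(Z,W)$ add the summand $(Y,W')$ and a summand of level $n$. To $(Y,W')$ add the original $(Z,W)$. Extend $p$ and $q$ by zero. The levels are now $N+n$ and $N$, where $N=N_1+N_2$, and $\rho(p)=\rho(q\oplus v)$.

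After a unitary conjugation of $(Z,W)$ we may assume $p=q\oplus v$. The quantity being minimized is then

$$\langle\Delta(Z)(q\oplus w),q\oplus w\rangle+\langle\Delta(Y)q,q\rangle+\langle W_{22}u,u\rangle.$$

By (7.1) and (7.2), this is at least $\langle\Delta(\Phi(Z,Y))w,w\rangle+\langle W_{22}u,u\rangle\ge\gamma$. The claim follows.

A convex function which is finite at an interior point of its domain has a subgradient there [Roc70, Theorems 7.2 and 23.4]. By homogeneity, a subgradient $\Lambda$ at $\rho(v)$ satisfies $\operatorname{tr}\Lambda\tau\le h(\tau)$ for all $\tau$, with equality at $\rho(v)$. Taking first $q=0$ and then $p=0$ gives the two required inequalities. □

### 7.2. Proof of Theorem 3.3

Proposition 6.2 gives (a)⇒(c), and Lemma 6.3 gives (c)⇒(b). Under (b), the sequence of Lemma 5.2 stays in $\mathcal K$, so (b)⇒(a). Proposition 5.1 gives (d)⇒(a).

Assume (a), and let $X\in\mathcal P(n)\setminus\mathcal K(n)$. Put $\psi=\psi_{X^{-1},X}$ and $w=w_{X^{-1},X}$. Then $\psi(X')$ is the sum of $\lambda+\lambda^{-1}$ over the eigenvalues $\lambda$ of the matrices $X_j^{-1}X'_j$. So $\psi$ has compact sublevel sets in $\mathcal P(n)$, and it attains its minimum $2n\sum_jm_j$ only at $X$. Since $\mathcal K(n)$ is closed and nonempty,

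$$\gamma:=\inf_{\mathcal K(n)}\psi>\psi(X).$$

By (c) and (2.4), Lemma 7.1 applies with $k=0$, $\Delta=\Delta_n$ and $\mathcal E=\mathcal K$. It gives $M$ with $\mathcal K\subseteq\mathcal B(\Delta_n,M)$ and $\langle Mw,w\rangle\ge\gamma>\langle\Delta_n(X)w,w\rangle$. Thus $X\notin\mathcal B(\Delta_n,M)$. □

### 7.3. Proof of Corollary 3.4

(i) If $\mathcal B(\Delta_n,M)$ contains $\mathcal S$, then it contains the hull, by Proposition 5.1. So $\langle Mw,w\rangle$ is at most the infimum. Lemma 7.1, with $\mathcal E=\operatorname{hull}\mathcal S$ and $\gamma$ equal to the infimum, provides an $M$ attaining it. The membership test follows from the properties of $\psi_{X^{-1},X}$ noted above.

(ii) The cascades lie in the hull by Proposition 6.2. If $X$ is outside their closure, repeat the separation argument of Section 7.2 with $\mathcal E=\tilde{\mathcal S}$, and with $\gamma$ the infimum of $\psi$ over the cascades. This gives a set $\mathcal B(\Delta_n,M)$ which contains $\mathcal S$ but not $X$. □

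## 8. Realization of Geodesically Convex Functions

Until Section 8.3, let $f$ and $\mathcal D$ be as in Theorem 3.5, with $f$ geodesically convex. Call $F$ **elementary** if it has the form (3.1) with a finite scaling and with $\mathcal D\subseteq\mathcal B^\circ(\Delta,M)$. We first approximate $f$ by elementary functions, and then bound their coefficients in order to pass to a limit.

### 8.1. Approximation from Below

**Lemma 8.1.** *For each finite set $\mathcal S\subseteq\mathcal D$ and each $\varepsilon>0$, there is an elementary $F$ with $F\preceq f$ on $\mathcal D$ and $\|f-F\|\le\varepsilon$ on $\mathcal S$.*

*Proof.* Let $X^{\mathcal S}$ be the direct sum of the points of $\mathcal S$, of level $n_1$. Let $X$ be the direct sum of $kn_1$ copies of $X^{\mathcal S}$, and let $n$ be its level. Let $u$ be the direct sum of the vectors of an orthonormal basis of $\mathbb C^k\otimes\mathbb C^{n_1}$. Then $\rho(u)=n_1I_k$, and

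$$\langle G(X)u,u\rangle=\operatorname{tr}G(X^{\mathcal S})\tag{8.1}$$

for every dimension-free function $G$ on $\mathcal D$ with the same $k$.

Put $\phi(X')=\langle f(X')u,u\rangle$ on $\mathcal D(n)$. By Corollary 3.2, $\phi$ is convex in the chart centered at $X$. A supporting affine function in that chart gives a smooth function $a\le\phi$ with $a(X)=\phi(X)$. Write its differential at $X$ as $H\mapsto\sum_j\operatorname{tr}A_jH_j$, with $A_j$ Hermitian. Choose $P_j,Q_j\succeq0$ such that

$$P_j-X_j^{-1}Q_jX_j^{-1}=-A_j.$$

Then $a+\psi_{P,Q}$ is stationary at $X$. The function $\phi+\psi_{P,Q}$ dominates it, with equality at $X$, and is convex along geodesics by (2.2). Hence $\phi+\psi_{P,Q}$ attains its minimum $\gamma$ over $\mathcal D(n)$ at $X$.

Take $\Delta=\Delta_n$, $w=w_{P,Q}$ and $v=(w,u)$. We have shown that $\langle\Omega v,v\rangle\ge\gamma$ on level $n$ of the strict epigraph $\mathcal E_f$, and hence on its closure. That closure is closed under cascades, by Lemma 6.1 and Proposition 6.2. So Lemma 7.1 applies to $\mathcal E_f$.

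Write $\Lambda=\begin{pmatrix}M&-B\\-B^*&C\end{pmatrix}$, and let $W$ decrease to $f(X')$. For all $X'\in\mathcal D$ we obtain

$$\begin{pmatrix}\Delta(X')-M&B\\B^*&f(X')-C\end{pmatrix}\succeq0,\qquad\Delta(X')+M\succeq0.$$

At $X'=X$ the quadratic form of the block matrix vanishes at $v$, because $\langle\Lambda v,v\rangle\ge\gamma$.

For $\eta>0$ put $F=C+B^*((1+\eta)\Delta-M)^{-1}B$. Rescaling $M$ and $B$ shows that $F$ is elementary. Now $f-F$ is the Schur complement obtained after adding $\eta\Delta$ to the upper left block above. Hence $f-F\succeq0$ on $\mathcal D$, and

$$\langle(f-F)(X)u,u\rangle\le\eta\,\langle\Delta(X)w,w\rangle.$$

By (8.1), any sufficiently small $\eta$ will do. □

### 8.2. Normalizing the Coefficients

By Lemma 6.1, $\mathcal D(1)$ is nonempty. A congruence $X\mapsto c^*Xc$, with $c\in\mathcal A$ invertible, preserves means and changes each scaling by a constant congruence. We may therefore assume $I\in\mathcal D(1)$. Put

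$$S=S(X)=(X-I)(X+I)^{-1}.$$

Fix $\delta\in(0,1)$ such that every $X\in\mathcal P(1)$ with $\|S(X)\|\le\delta$ lies in $\mathcal D$.

Consider a scaling given by $(\pi,J)$, and an $M$ with $\|M\|<1$. The latter holds for every elementary function, since $I\in\mathcal D$. Put $T=J\pi(S)$ and $L=(I-M)(I+M)^{-1}\succ0$. Since $\Delta+I=2(I-T)^{-1}$, we have

$$\Delta-M=2\big[(I-T)^{-1}-(I+L)^{-1}\big],\qquad\Delta+M=2\big[(I-T)^{-1}-(I+L^{-1})^{-1}\big].$$

Hence $X\in\mathcal B^\circ(\Delta,M)$ if and only if

$$L+J\pi(S)\succ0\qquad\text{and}\qquad L^{-1}+J\pi(S)\succ0.\tag{8.2}$$

The identity $(a^{-1}-b^{-1})^{-1}=b(b-a)^{-1}b-b$ turns the right side of (3.1) into

$$F(X)=C_0+D^*\big(L+J\pi(S)\big)^{-1}D,\tag{8.3}$$

with $D=(I+L)B/\sqrt2$ and $C_0=C-\frac12B^*(I+L)B$. These substitutions can be reversed for any bounded $L\succ0$, on any Hilbert space.

**Lemma 8.2.** *There is a constant $\lambda$, depending only on $\mathcal A$ and $\delta$, with the following property. Every elementary function has a finite representation (8.3) in which (8.2) holds on $\mathcal D$ and $\lambda^{-1}I\preceq L\preceq\lambda I$.*

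*Proof.* Start with the representation just constructed. The first inequality of (8.2) holds for all Hermitian $S\in\mathcal A$ of norm at most $\delta$. Splitting $a$ into real and imaginary parts gives

$$\|L^{-1/2}J\pi(a)L^{-1/2}\|\le2\|a\|/\delta\qquad(a\in\mathcal A).\tag{8.4}$$

Let $\mathcal U\subseteq\mathcal A$ be the finite group of tuples of signed permutation matrices, and let $r$ be its order. This group spans $\mathcal A$. Therefore

$$\Sigma=\frac1r\sum_{U\in\mathcal U}\pi(U)^*L^{-1}\pi(U)$$

commutes with $\pi$. Also $L^{-1}\preceq r\Sigma$.

Put $K=\Sigma^{1/2}J\Sigma^{1/2}$. We have $\Sigma=\Theta\Theta^*$, where $\Theta$ is the row with entries $r^{-1/2}\pi(U)^*L^{-1/2}$. Hence $\|K\|=\|\Theta^*J\Theta\|$. By (8.4), each entry of the $r\times r$ block matrix $\Theta^*J\Theta$ has norm at most $2/(r\delta)$. So $\|K\|\le2/\delta$.

Now let $G=|K|^{1/2}\Sigma^{-1/2}$ and $J_1=K|K|^{-1}$. Both commute with $\pi$, and $J_1$ is a self-adjoint unitary. We have $G^*J_1G=J$, and taking inverses gives $GJG^*=J_1$. Put $L_1=(G^*)^{-1}LG^{-1}$ and $D_1=(G^*)^{-1}D$. Then

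$$L+J\pi(S)=G^*\big(L_1+J_1\pi(S)\big)G,\qquad G\big(L^{-1}+J\pi(S)\big)G^*=L_1^{-1}+J_1\pi(S).$$

So $(L_1,J_1,D_1)$ represents the same function and still satisfies (8.2) on $\mathcal D$. Furthermore

$$L_1^{-1}\preceq rG\Sigma G^*=r|K|\preceq(2r/\delta)I.$$

Finally, the second inequality of (8.2) at $S=\pm\delta I$ gives $\|\delta L_1^{1/2}J_1L_1^{1/2}\|\le1$. Hence $\delta^2J_1L_1J_1\preceq L_1^{-1}$, and so $L_1\preceq(2r/\delta^3)I$. Take $\lambda=2r/\delta^3$. □

### 8.3. Proof of Theorem 3.5

Corollary 3.2 gives (a)⇒(b). For (b)⇒(a), take $X',X''\in\mathcal D(n)$. The sequence of Lemma 5.2 stays in $\mathcal D$ by Theorem 3.1, and (b) gives $f(X^{(i+1)})\preceq\frac12(f(X')+f(X''))$. Now let $i\to\infty$. Proposition 5.1 gives (c)⇒(a) and the last assertion of the theorem.

It remains to prove (a)⇒(c). Normalize as in Section 8.2. Choose increasing finite sets $\mathcal S_i\subseteq\mathcal D$ which contain $I$ and whose union is dense in every level. Let $F_i$ be given by Lemma 8.1 for $\mathcal S_i$ and $\varepsilon=1/i$. Represent $F_i$ as in Lemma 8.2, with data $(\pi_i,J_i,L_i,D_i,C_{0,i})$.

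*The data are bounded.* Let $X_\pm\in\mathcal D(1)$ have $S=\pm\delta I$. For Hermitian $E$ with $\|E\|<1$ we have $(I+E)^{-1}+(I-E)^{-1}-2I\succeq2E^2$. Taking $E=\delta L_i^{-1/2}J_iL_i^{-1/2}$ gives

$$F_i(X_+)+F_i(X_-)-2F_i(I)\succeq2\delta^2D_i^*L_i^{-1}J_iL_i^{-1}J_iL_i^{-1}D_i\succeq2\delta^2\lambda^{-3}D_i^*D_i.$$

The left side is at most $f(X_+)+f(X_-)-2f(I)+2I$. So the $D_i$ are bounded, and hence so are the $C_{0,i}=F_i(I)-D_i^*L_i^{-1}D_i$.

*The resolvents are bounded at each point.* Let $X\in\mathcal D$ and $S=S(X)$. Since $\mathcal D$ is open, there is $t>1$ such that $tS$ also comes from a point of $\mathcal D$. Applying (8.2) at that point gives, for all $i$,

$$L_i^{\pm1}+J_i\pi_i(S)\succeq(1-t^{-1})L_i^{\pm1}\succeq(1-t^{-1})\lambda^{-1}I.\tag{8.5}$$

*The limit.* Let $\mathcal H$ be the ultraproduct of the underlying Hilbert spaces along a free ultrafilter. Bounded sequences of operators act on $\mathcal H$, and this action preserves sums, products, adjoints and order. We obtain data $(\pi,J,L,D,C_0)$ with $\lambda^{-1}I\preceq L\preceq\lambda I$.

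By (8.5), these data satisfy (8.2) on $\mathcal D$, and the function $F$ which they define through (8.3) is the limit of the $F_i$ along the ultrafilter. Thus $F=f$ on $\bigcup_i\mathcal S_i$, and by continuity on $\mathcal D$. Reversing the substitutions of Section 8.2 gives (3.1). □

### 8.4. Proof of Corollary 3.6

Functions of the stated form are geodesically convex by (2.2).

Conversely, write $f$ as in (3.1), with $\pm M\prec\Delta(X)$ for all $X$. Taking $X=tI$ with $t\to0$ and with $t\to\infty$ shows that the diagonal blocks of $M$ on $\mathcal H^+\oplus\mathcal H^-$ vanish. Let $R:\mathcal H^-\to\mathcal H^+$ be its off-diagonal block. Then $\|R\|<1$, and a Schur complement gives $R\pi_-(X)R^*\preceq\pi_+(X)$.

By continuity the last inequality holds for each projection $p\in\mathcal A$, and also for $1-p$. This forces $R\pi_-(p)=\pi_+(p)R$. Projections span $\mathcal A$, so $R$ intertwines $\pi_-$ and $\pi_+$. Direct multiplication now verifies that

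$$(\Delta(X)-M)^{-1}=\begin{pmatrix}(I-RR^*)^{-1}\pi_+(X^{-1})&(I-RR^*)^{-1}R\\R^*(I-RR^*)^{-1}&(I-R^*R)^{-1}\pi_-(X)\end{pmatrix}.$$

The off-diagonal entries are constant. The diagonal entries are completely positive maps of $X^{-1}$ and of $X$, because $RR^*$ commutes with $\pi_+$ and $R^*R$ commutes with $\pi_-$. Substituting in (3.1) finishes the proof. □
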